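# Universality of the Core in Transportation Games with Two Suppliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which nonempty convex sets occur, up to affine homeomorphism, as cores of transportation games with finitely many suppliers, countably many demanders and bounded profits. For integer supplies and demands, they are exactly the polytopes with rational normals. For a divisible good, they are exactly the metrizable compact convex sets. In both cases two suppliers with identical profits suffice, and the Owen set can be made any single prescribed point of the core. With one supplier the core is a product of intervals, so the number two is best possible.

*Journal of Economic Literature Classification Number:* C71, C61.

*Mathematics Subject Classification Number:* 91A12, 90C08, 90C34, 52A07.

*Keywords:* transportation games, core, Owen set, divisible goods, universality.

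## 1 Introduction

Shapley and Shubik (1972) identified the core of an assignment game with the set of optimal solutions of the dual program. Such cores are lattices of a special kind, characterized by Quint (1991). In the transportation games of Sánchez-Soriano, López and García-Jurado (2001), agents may trade several units. The optimal dual solutions still give core elements, by the method of Owen (1975), and these elements form the Owen set.

Sánchez-Soriano, Llorca, Tijs and Timmer (2000a) proved that the Owen set remains a nonempty subset of the core when there are countably many demanders, with integer supplies and demands and bounded profits. Their last example shows that the inclusion can be strict. They close by proposing two models with a divisible good: one with demands bounded away from zero, and one with finite total demand. Divisible goods are taken up in Sánchez-Soriano et al. (2000b). For finite games, Vazirani (2023) gives further examples of core elements outside the Owen set, and Gangam, Taherijam and Vazirani (2025) prove that testing membership in the core is coNP-hard.

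These results leave open how much of the geometry of the dual program survives in the core. In this paper we show that, up to affine equivalence, the core has only the properties that follow from elementary arguments. With integer data, every polytope with rational normals is a core. With a divisible good and finite total demand, every nonempty metrizable compact convex set is a core. So a core may be a disc, or an infinite-dimensional set whose extreme points are dense in it. All our examples have two suppliers, profits that depend on the demander only, and a one-point Owen set in a prescribed position. The two divisible models turn out to be very different, because demands bounded away from zero always give a polytope.

The closest result in form is the theorem of De Loera and Onn (2006) that every rational polytope is a three-way transportation polytope. That theorem concerns sets of feasible plans with three indices. Here the underlying program is solved by serving demanders in order of profit, and all the complexity comes from the coalitions. Lehrer, Solan and Viossat (2011) prove realization theorems for equilibrium payoffs of noncooperative games. Our construction borrows two standard devices: reducing linear equations to short ones by binary expansion, as De Loera and Onn do, and using items of comparable size so that only a few fit into a given capacity, as in 3-Partition (Garey and Johnson, 1979).

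The paper has six sections. Section 2 presents the games and the elementary restrictions on their cores. In section 3 we construct finite groups of demanders whose subset sums encode given linear forms. One such group settles the indivisible case in section 4. In section 5 we link infinitely many of them to settle the divisible case. Section 6 contains a final remark.

## 2 Transportation games and their cores

A *transportation problem* $T$ consists of a finite set $P$ of suppliers, a countable set $Q$ of demanders, real supplies $s_i>0$ and demands $d_j>0$, and bounded profits $t_{ij}\ge0$. A *plan* is a nonnegative matrix $[x_{ij}]$ with row sums at most $s_i$ and column sums at most $d_j$. Its value is $\sum t_{ij}x_{ij}$.

The corresponding game has player set $N=P\cup Q$, and $w(S)$ is the supremum of the values of plans that use only members of $S$. For integer supplies and demands, restricting to integer plans gives the same game (Sánchez-Soriano et al., 2000a, section 4).

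We write $x(S)=\sum_{k\in S}x_k$, and similarly $d(S)$ and $s(S)$. The *core* is
$$C(w)=\{x\in\mathbb R_+^N:\ x(N)=w(N),\ x(S)\ge w(S)\text{ for all }S\subset N\},$$
with the topology of $\ell^1(N)$. Each core element satisfies
$$0\le x_j\le M_j:=w(N)-w(N\setminus\{j\}).\tag{1}$$

The dual program minimizes $\sum s_iu_i+\sum d_jv_j$ subject to $u_i+v_j\ge t_{ij}$ and $u,v\ge0$. The *Owen set* $\operatorname{Owen}(T)$ consists of the payoff vectors $(s_iu_i;d_jv_j)$ with $(u,v)$ optimal. By weak duality, it lies in the core whenever the dual value is $w(N)$. An optimal dual solution satisfies
$$v_j=\max_{i\in P}(t_{ij}-u_i)^+.\tag{2}$$
Hence the projection on $\mathbb R^P$ is injective on the convex set $\operatorname{Owen}(T)$, which therefore has dimension at most $|P|$.

A *polytope with rational normals* is a bounded set $\{a\in\mathbb R^n:Aa\le b\}$, where $A$ is an integer matrix and $b$ is a real vector. The first proposition collects the elementary restrictions on the core. For finite games, its third part is the familiar description of the core of a big boss game (Muto, Nakayama, Potters and Tijs, 1988).

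**Proposition 1** *Let $T$ be a transportation problem.*

1. *$C(w)$ is a compact convex subset of $\ell^1(N)$.*
2. *If $\inf_j d_j>0$, then $C(w)$ is a polytope with rational normals in a finite-dimensional coordinate subspace.*
3. *If $|P|=1$, then the projection on $\mathbb R^Q$ maps $C(w)$ bijectively onto $\prod_{j\in Q}[0,M_j]$.*

**Proof.** 1. The value $w(N)$ is finite. Given $\varepsilon>0$, truncating a nearly optimal plan gives a finite coalition $N'$ with $w(N')\ge w(N)-\varepsilon$. Then $x(N\setminus N')\le\varepsilon$ throughout the core. So the core is closed, bounded and convex, and has uniformly small tails.

2\. Call a demander partly served if it receives a positive amount below its demand. Among the optimal plans for a finite coalition $N'$, take one that minimizes the number of positive entries plus the number of partly served demanders.

Suppose that some supplier ships to two partly served demanders. Shift its shipment towards the one with the weakly higher profit, until an entry vanishes or that demander is fully served. This preserves optimality and lowers the count, a contradiction. So at most $|P|$ demanders are partly served, and at most $\kappa=|P|+s(P)/\inf_jd_j$ are served at all.

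If $w(N')\ge w(N)-\varepsilon$, this plan must serve every demander with $M_j>\varepsilon$. It follows that $E=\{j\in Q:M_j>0\}$ has at most $\kappa$ members. By (1), the core consists of the nonnegative vectors that vanish outside $P\cup E$ and satisfy
$$x(P\cup E)=w(N),\qquad x(S)\ge w(S\cup(Q\setminus E))\quad\text{for all }S\subset P\cup E.$$

3\. Let $P=\{1\}$. For $S\subset Q$,
$$w(P\cup S)=\int_0^\infty\min\{s_1,\ d(\{j\in S:t_{1j}>\theta\})\}\,d\theta,$$
which is submodular in $S$. Thus $w(N)-w(N\setminus D)\ge\sum_{j\in D}M_j$ for finite $D\subset Q$, and by monotonicity for all $D\subset Q$. Consequently any choice of $x_j\in[0,M_j]$, together with $x_1=w(N)-x(Q)$, is a core element. The converse is (1). □

All our examples have the following form. There are two suppliers, $P=\{1,2\}$, and the problem is *homogeneous*, that is, $t_{1j}=t_{2j}=t_j$. There are a price $u>0$ and a partition $Q=J\cup F$ such that $d(J)<\infty$, $t_j\ge u$ on $J$, and $t_f\le u$ on $F$. The members of $F$ are called *fillers*. The price $u$ gives the payoffs
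$$x^0_i=us_i\ \ (i\in P),\qquad x^0_j=(t_j-u)d_j\ \ (j\in J),\qquad x^0_f=0\ \ (f\in F).$$
For $\emptyset\ne I\subset P$ and $S\subset J$, define the *slack*
$$\operatorname{sl}(I,S)=x^0(I\cup S)-w(I\cup S\cup F).$$

**Lemma 2** *Let $T$ have this form, and suppose that $w(N)=x^0(N)$ and $M_f=0$ for all $f\in F$.*

1. *$x^0\in\operatorname{Owen}(T)\subset C(w)$.*
2. *For $y\in\ell^1(N)$, the vector $x^0+y$ is in the core if and only if $y$ vanishes on $F$, $y(N)=0$, $y_j\ge-x^0_j$ for $j\in J$, and*
$$y(I\cup S)\ge-\operatorname{sl}(I,S)\quad\text{for all }\emptyset\ne I\subset P,\ S\subset J.\tag{3}$$
3. *If $x^0+y\in C(w)$ and $\operatorname{sl}(\{1\},S)=\operatorname{sl}(\{2\},J\setminus S)=0$, then $y(S)=-y_1$.*
4. *Slacks are nonnegative. With $\Delta=d(S)-s(I)$ and $0<\theta\le u$,*
$$\begin{aligned}\operatorname{sl}(I,S)&\ge\theta\big(\Delta-d(\{j\in J:t_j<u+\theta\})\big),\\ \operatorname{sl}(I,S)&\ge\theta\big(-\Delta-d(\{f\in F:t_f>u-\theta\})\big).\end{aligned}$$

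**Proof.** The vector $x^0$ comes from a feasible dual solution of value $w(N)$, which gives part 1. Part 2 follows from (1) and the monotonicity of $w$. In part 3, the numbers $y(\{1\}\cup S)$ and $y(\{2\}\cup(J\setminus S))$ are nonnegative and have sum zero. For part 4, weak duality gives
$$w(I\cup S\cup F)\le u's(I)+\sum_{j\in S\cup F}d_j(t_j-u')^+$$
for every $u'\ge0$. Take $u'=u$, $u'=u+\theta$ and $u'=u-\theta$. □

Part 3 turns coincidences among subset sums of the demands into linear equations on the core. Near coincidences give inequalities through (3). The difficulty is to obtain the desired equations and inequalities without creating others.

## 3 Blocks of demanders

Consider a finite set $B$ with demands $d_j>0$, a *target* $G$ with $0<G<d(B)$, and linear forms $h_j$ on $\mathbb R^n$ for $j\in B$. For $S\subset B$ put $h_S=\sum_{j\in S}h_j$. The *residual* of $S$ is the pair $(d(S)-G,\ h_S)$, and $S$ is *exact* if $d(S)=G$.

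Let $\sigma_1,\dots,\sigma_m$ be pairs, each consisting of a nonzero real number and a linear form on $\mathbb R^n$. We call $B$ a *block with signals* $\sigma_1,\dots,\sigma_m$ *and gap* $U>0$ if the following conditions hold.

- **(B1)** The pair $(0,0)$ and all the signals occur as residuals. Every set $S$ with another residual satisfies $|d(S)-G|\ge U$.
- **(B2)** If $y\in\mathbb R^B$ has the same sum over all exact sets, then there is a unique $(c,a)\in\mathbb R\times\mathbb R^n$ such that $y_j=cd_j+h_j(a)$ for all $j\in B$.

By (B1), every exact set has residual $(0,0)$.

**Lemma 3** *There is an absolute constant $C$ with the following property. Let $n,m,L\ge1$ be integers. Let $\sigma_p=(r_p,g_p)$, $1\le p\le m$, where $r_p\ne0$, $g_p$ is a linear form on $\mathbb R^n$, and $r_p$ and the coefficients of $g_p$ lie in $[-1,1]\cap2^{-L}\mathbb Z$. Then there is a block with these signals and gap $1$ such that*

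- *$G$ is an integer, and each $d_j$ lies in $2^{-L}\mathbb Z$ and is at least $1$;*
- *the coefficients of each $h_j$ lie in $[-1,1]$;*
- *$d(B)\le(2nmL)^C$.*

A small example may help in reading the proof.

**Example 4** Take four demanders with demands $4,\ 6,\ 4\frac12,\ 5\frac12$ and forms $a_1,-a_1,a_2,-a_2$, and let $G=10$. The exact sets are $\{1,2\}$ and $\{3,4\}$. The solutions of $y_1+y_2=y_3+y_4$ are the vectors $cd+h(a)$. The sets $\{1,4\}$ and $\{2,3\}$ have residuals $(-\frac12,a_1-a_2)$ and $(\frac12,a_2-a_1)$, and all other sets miss the target by more than $1$. So this is a block with two signals and gap $1$.

**Proof of lemma 3.** *Step 1: rules.* Consider the vector space of pairs $\sigma=(\xi_\sigma,h_\sigma)$ of a real number and a linear form. It has the basis $e_0=(1,0)$ and $e_i=(0,a_i)$, $1\le i\le n$. By binary expansion, each $\sigma_p$ is a sum of at most $(n+1)(L+1)$ terms $\pm2^{-k}e_i$, $0\le k\le L$, such that all partial sums have coordinates in $[-1,1]$.

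Let $V$ consist of $0$, all the vectors $2^{-k}e_i$, these partial sums, and their negatives. Then $|V|\le1+2(m+1)(n+1)(L+1)$. Triples from $V$ may contain repetitions. We will use the following fact.

$(*)$ *If $\eta:V\to\mathbb R$ sums to zero over every triple with sum zero, then $\eta$ is the restriction of a linear function.*

Indeed, such a function satisfies $\eta(0)=0$ and $\eta(-\sigma)=-\eta(\sigma)$, and $\eta(\sigma+\sigma')=\eta(\sigma)+\eta(\sigma')$ whenever the three vectors are in $V$. Apply this first to the vectors $2^{-k}e_i$ and then to the partial sums.

A *rule* $R$ is a triple from $V$ together with an *offset* $o_R$. We use three kinds of rules:

- every triple with sum zero, with offset $0$;
- the triple $\{e_0,0,0\}$, with offset $1$;
- the triples $\{\sigma_p,0,0\}$, with offset $0$.

The *value* of $R$ is $\sum_{\sigma\in R}\sigma-o_Re_0$. It is zero for the first two kinds and $\sigma_p$ for the third.

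*Step 2: residues.* Let $q=2^\nu\ge16$. Choose $\alpha_\sigma\in\mathbb Z_q$, $\sigma\in V$, independently and uniformly. Then, independently for each rule $R$, choose $\pi_{R,1},\dots,\pi_{R,4}\in\mathbb Z_q$ uniformly subject to
$$\sum_{\sigma\in R}\alpha_\sigma+\sum_{l=1}^4\pi_{R,l}\equiv-o_R\pmod q.\tag{4}$$
If we omit any one of the four $\pi_{R,l}$ for each rule, the remaining variables are independent and uniform.

A *label* is either a vector $\sigma\in V$, with residue $\alpha_\sigma$, or a symbol $(R,l,i)$ with $0\le i\le\nu$, with residue $(-2)^i\pi_{R,l}$. A *word* is a multiset of at most seven labels, at least one of which is in $V$. The *word of the rule* $R$ consists of its triple and the four labels $(R,l,0)$.

We claim that, for some $q$ bounded by a fixed power of $2nmL$, the residues can be chosen as follows.

$(**)$ *If a word is not the word of a rule, then the sum of its residues is not congruent to any of $-7,\dots,7$ modulo $q$.*

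Fix such a word, and let $\kappa_\sigma$ be the multiplicity of $\sigma\in V$ in it. Call $R$ *complete* if the word contains a label $(R,l,\cdot)$ for each $l=1,\dots,4$. At most one rule is complete. For each incomplete rule, omit a variable $\pi_{R,l}$ that the word does not use. For a complete rule, eliminate $\pi_{R,4}$ by (4). The sum of the residues becomes an affine function of independent uniform variables. We show that one of its coefficients is not divisible by $16$.

If no rule is complete, the coefficient of $\alpha_\sigma$ is $\kappa_\sigma$, and some $\kappa_\sigma$ lies in $\{1,\dots,7\}$.

Suppose that $R$ is complete. Let $f_\sigma$ be the multiplicity of $\sigma$ in its triple, and let $\mu_l$ be the sum of $(-2)^i$ over the labels $(R,l,i)$ in the word. The coefficients include
$$\mu_l-\mu_4\quad(l\le3),\qquad\kappa_\sigma-\mu_4f_\sigma\quad(\sigma\in V).$$
Assume that all of them are divisible by $16$. At most six labels lie outside $V$, so some $l$ has exactly one label, say $(R,l,i)$. Thus $\mu_4\equiv(-2)^i$ and
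$$\sum_\sigma\kappa_\sigma\equiv3(-2)^i\pmod{16}.$$
The left side is $1$, $2$ or $3$. The right side is congruent to $3,10,12,8$ for $i=0,1,2,3$, and to $0$ for larger $i$. Hence $i=0$, all $\mu_l\equiv1$, and $\kappa_\sigma=f_\sigma$ for all $\sigma$. This leaves room for exactly one label for each $l$, and $\mu_l\equiv1$ forces that label to be $(R,l,0)$. So the word is the word of $R$, a contradiction.

Condition on all variables except one whose coefficient is not divisible by $16$. The sum is then uniform on a coset of a subgroup of $\mathbb Z_q$ of index $1$, $2$, $4$ or $8$. So it lies in $\{-7,\dots,7\}$ with probability at most $16/q$. There are at most $|V|^2+m+1$ rules, and hence at most
$$\big(1+|V|+4(\nu+1)(|V|^2+m+1)\big)^7$$
words. Since $(\nu+1)^7=O(\sqrt q)$, a union bound proves the claim. Fix such a $q$ and such residues.

*Step 3: the demanders.* Put $G=62q$. The set $B$ contains eight demanders of each of the following types.

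- For $\sigma\in V$, let $A_\sigma\in[8q,9q)$ be the integer congruent to $\alpha_\sigma$. Type $\sigma$ has demand $A_\sigma+\xi_\sigma$ and form $h_\sigma$.
- Let $Z$ be the set of integers in $[8q,14q]$ that are congruent to the residue of some label $(R,l,i)$. For $z\in Z$, type $z$ has demand $z$ and form $0$. These demanders are called *pads*.

We call $A_\sigma$, respectively $z$, the *base* of the demander. We have $G<d(B)\le8(|V|+6q+1)\cdot14q$, and the three listed properties hold.

The set $Z$ contains $8q,9q,\dots,14q$. If $z\in Z$, then $Z$ also contains every integer $z'\in[8q,14q]$ with $z'\equiv-2z\pmod q$.

*Step 4: condition (B1).* Given a rule $R$, form a set $S_R$ from three demanders of the types in its triple and four pads $z_l\equiv\pi_{R,l}$. Take $z_1,z_2,z_3\in[8q,9q)$, and choose $z_4$ so that the seven bases add up to $G-o_R$. Then $z_4\in[8q,14q]$, and $z_4\equiv\pi_{R,4}$ by (4), so $z_4\in Z$. The residual of $S_R$ is the value of $R$. Thus $(0,0)$ and all the signals occur.

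Now let $S\subset B$. If $|S|\ge8$, then $d(S)\ge64q-8\ge G+1$. If $S$ contains only pads, then $h_S=0$ and $d(S)-G$ is an integer, as (B1) permits.

In the remaining case, give each member of type $\sigma$ the label $\sigma$, and each pad a label $(R,l,i)$ whose residue is congruent to its demand. These labels form a word.

- If it is not the word of a rule, then by $(**)$ the sum of the bases differs from $G$ by at least $8$. The numbers $\xi_\sigma$ contribute at most $7$ in absolute value, so $|d(S)-G|\ge1$.
- If it is the word of $R$, the sum of the bases is $G-o_R+kq$ for an integer $k$. For $k=0$ the residual is the value of $R$. For $k\ne0$ we have $|d(S)-G|\ge q-4$.

This proves (B1).

*Step 5: condition (B2).* Every type occurs in an exact set. For type $\sigma$, use $S_R$ with $R=\{\sigma,-\sigma,0\}$. For $z\in Z$, take $z'\in Z$ with $z'\equiv-2z$. Then $G-2z-z'$ is a multiple of $q$ in $[20q,38q]$, so it is a sum of two or three of the numbers $8q,\dots,14q$. Hence
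$$\text{the pads }z,z,z'\text{ extend to an exact set by pads that are multiples of }q.\tag{5}$$

Let $y$ have the same sum over all exact sets. An exact set has at most seven members, and each type has eight demanders. Exchanging demanders of the same type shows that $y$ depends only on the type. Write its values as $y(\sigma)$ and $y(z)$.

For $9\le k\le13$, the number $62-2k$ is a sum of four integers from $[8,14]$. Comparing two exact sets gives
$$2y(kq)=y((k-1)q)+y((k+1)q).$$
So $y(kq)=ckq+\beta$ for $8\le k\le14$, with constants $c$ and $\beta$. Since $62$ is a sum of five integers from $[8,14]$, and also of six, $\beta=0$. The common sum over exact sets is therefore $cG$.

By (5), $2(y(z)-cz)+(y(z')-cz')=0$. After $\nu$ steps $z\mapsto z'$ we reach a multiple of $q$. Thus $y(z)=cz$ for every pad.

Put $\eta(\sigma)=y(\sigma)-cA_\sigma$. If $R$ has value zero, then $S_R$ is exact, and so $\sum_{\sigma\in R}\eta(\sigma)=c\,o_R$. By $(*)$, $\eta$ is linear, and the rule with offset $1$ gives $\eta(e_0)=c$. With $a_i=\eta(e_i)$ we obtain
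$$y(\sigma)=c(A_\sigma+\xi_\sigma)+h_\sigma(a).$$
The representation is unique, because the pads determine $c$ and the types $e_i$ then determine $a$. □

Blocks can be rescaled. Multiplying the demands and the target by $U$, and the forms by $\rho>0$, gives a block with gap $U$ and signals $(Ur_p,\rho g_p)$.

## 4 Indivisible goods

In this section supplies and demands are integers, as in Sánchez-Soriano et al. (2000a). We prove the converse of part 2 of proposition 1.

**Theorem 5** *Let $K$ be a polytope with rational normals and let $a^0\in K$. There are a homogeneous transportation problem $T$, with two suppliers and integer supplies and demands, and an affine bijection $\Phi:K\to C(w)$ such that $\operatorname{Owen}(T)=\{\Phi(a^0)\}$.*

**Proof.** After a translation, $a^0=0$ and
$$K=\{a\in\mathbb R^n:g_p(a)\le b_p,\ 1\le p\le m\},$$
where the forms $g_p$ have integer coefficients and $b_p\ge0$. Put $b_0=0$. By reordering the inequalities and multiplying them by positive integers, we may assume that $b_p\ge2b_{p-1}$ for all $p$. The differences $b_p-b_{p-1}$ are then nondecreasing.

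Choose $L$ so that $2^L\ge m+3$ and $2^L$ bounds the absolute values of all coefficients. Lemma 3, rescaled with $U=\rho=2^L$, gives a block $J$ with integer target $G$, integer demands $d_j\ge2^L$, gap $2^L$, and signals
$$(1,0),\qquad(-1,0),\qquad(-p-1,\,-g_p)\quad(1\le p\le m).$$
Choose a price $u>b_m$ such that $u\ge\sum_{j\in J}|h_j(a)|$ for all $a\in K$. Let
$$s_1=G+1,\qquad s_2=d(J)-G,\qquad t_j=2u\quad(j\in J).$$
There are countably many fillers, each with demand $1$. Their profits form the nonincreasing sequence
$$u,\ \ u,\ \ u-(b_1-b_0),\ \dots,\ u-(b_m-b_{m-1}),\ \ 0,\ 0,\ \dots$$
Serving $J$ and either of the first two fillers has value $x^0(N)$, which is optimal by weak duality. So lemma 2 applies.

For $S\subset J$ put $\delta=d(S)-G$. Serving demanders in order of profit shows that
$$\operatorname{sl}(\{1\},S)=\begin{cases}0&\text{if }\delta\in\{-1,0,1\},\\ b_p&\text{if }\delta=-p-1,\ 1\le p\le m,\end{cases}\tag{6}$$
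and that $\operatorname{sl}(\{2\},J\setminus S)=0$ if $\delta=0$. Part 4 of lemma 2 with $\theta=u$ gives, for all $I$ and $S$,
$$\operatorname{sl}(I,S)\ge u\quad\text{if}\quad d(S)-s(I)\ge1\ \text{ or }\ s(I)-d(S)\ge m+3.\tag{7}$$

For $a\in K$ define $\Phi(a)=x^0+y$, where
$$y_j=h_j(a)\ \ (j\in J),\qquad y_1=0,\qquad y_2=-y(J),\qquad y_f=0\ \ (f\in F).\tag{8}$$
This map is affine, and it is injective by (B2).

*Every core element lies in $\Phi(K)$.* Let $x^0+y\in C(w)$. By part 3 of lemma 2, $y(S)=-y_1$ for every exact set $S$. So (B2) gives $y_j=cd_j+h_j(a)$ on $J$, and
$$y(\{1\}\cup S)=c\delta+h_S(a)\quad\text{for all }S\subset J.$$
Apply (3) and (6). The signals $(\pm1,0)$ give $\pm c\ge0$, so $c=0$ and $y_1=0$. The other signals give $g_p(a)\le b_p$. Hence $a\in K$ and $x^0+y=\Phi(a)$.

*Every $\Phi(a)$ is a core element.* We have $y_j\ge-u\ge-x^0_j$ on $J$, so it remains to check (3). For $S\subset J$,
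$$y(\{1\}\cup S)=h_S(a),\qquad y(\{2\}\cup(J\setminus S))=-h_S(a),$$
and both numbers are at least $-u$. By (B1), one of three cases holds.

- If $h_S=0$, both inequalities hold because slacks are nonnegative.
- If $|\delta|\ge2^L$, both slacks are at least $u$ by (7).
- If the residual is $(-p-1,-g_p)$, the inequality for supplier 1 is $g_p(a)\le b_p$ by (6), and the slack for supplier 2 is at least $u$ by (7).

For $I=P$ and $S=J\setminus D$ we have $y(P\cup S)=-h_D(a)$. This is zero if $D=\emptyset$. Otherwise it is at least $-u$, and (7) applies because $d(D)\ge2^L$.

*The Owen set.* It contains $x^0=\Phi(0)$. By (2), each of its elements pays the same amount per unit to all members of $J$. So if $\Phi(a)\in\operatorname{Owen}(T)$, then $(h_j(a))_{j\in J}$ is a multiple of $(d_j)_{j\in J}$. Uniqueness in (B2) gives $a=0$. □

The fillers with profit zero are null players. Deleting them shows that theorem 5 also holds for finite transportation games.

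## 5 Divisible goods

A general compact convex set needs infinitely many inequalities. We use one block for each inequality, at rapidly decreasing scales, and let each block pass its coordinates to the next through signals that cancel. The polynomial bound in lemma 3 keeps the blocks from interfering in any other way. Compact convex sets are understood to lie in locally convex Hausdorff spaces.

**Theorem 6** *Let $K$ be a metrizable compact convex set and let $a^0\in K$. There are a homogeneous transportation problem $T$, with two suppliers, countably many demanders and real demands of finite sum, and an affine homeomorphism $\Phi:K\to C(w)$ such that $\operatorname{Owen}(T)=\{\Phi(a^0)\}$.*

**Proof.** *Step 1: inequalities for $K$.* Countably many continuous linear functionals separate the points of $K$. Using them as coordinates, after translation and scaling, we may assume that $K\subset[-1,1]^{\mathbb N}$ and $a^0=0$.

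Let $\mathcal G$ be the countable set of finitely supported linear forms $g$ with dyadic rational coefficients and $\max_Kg<1$. If $a\in\mathbb R^{\mathbb N}\setminus K$, the separation theorem gives a finitely supported form with $0\le\max_Kg<g(a)$. Scaling it and perturbing its coefficients gives a member of $\mathcal G$ with $g(a)>1$.

Call $g$ *admissible at $k$* if it depends only on $a_1,\dots,a_k$, its coefficients lie in $2^{-k}\mathbb Z$ and have absolute sum at most $k$, and $\max_Kg\le1-1/k$. The zero form is always admissible, and each member of $\mathcal G$ is admissible at all large $k$. So we can choose $g_k$ admissible at $k$ in such a way that each member of $\mathcal G$ occurs infinitely often. For every $k_0$ we then have
$$K=\{a\in\mathbb R^{\mathbb N}:g_k(a)\le1\text{ for all }k\ge k_0\}.\tag{9}$$

*Step 2: the problem.* Put
$$U_k=2^{-10k^2},\qquad\omega_k=2^{-5k}U_k,\qquad\rho_k=2^{-10k}U_k.$$
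With the convention that $a_0$ is the zero form, let
$$\lambda_{k,i}=\big((i+1)\omega_k,\ \rho_ka_i\big),\qquad0\le i<k.$$
For $k\ge2$, take a block $B_k$ with $n=k$, target $G_k$, gap $U_k$, and the following signals:

- the *incoming links* $-\lambda_{k,i}$, for $0\le i<k$;
- the *test* $(-\rho_k,\ -4^{-k}\rho_kg_k)$;
- the *outgoing links* $\lambda_{k+1,i}$, for $0\le i\le k$.

Such a block is given by lemma 3 with $m=2k+2$ and $L=25k+20$, rescaled with $U=U_k$ and $\rho=\rho_k$. The ratio $d(B_k)/U_k$ is bounded by a polynomial in $k$. Fix $k_0\ge2$ such that $d(B_k)\le2^kU_k$ for all $k\ge k_0$. From now on only indices $k\ge k_0$ are used.

For $j\in B_k$ and $a\in K$ we have $d_j\ge U_k$ and $|h_j(a)|\le k\rho_k$. Hence
$$|h_j(a)|\le2^{-9k}d_j,\qquad\sum_{j\in B_k}|h_j(a)|\le2^{-8k}U_k.\tag{10}$$
Moreover,
$$\tau_k:=\sum_{l>k}\big(d(B_l)+U_l\big)\le2^{k+3}U_{k+1}\le2^{-9k}\rho_k.\tag{11}$$

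Let $J$ be the disjoint union of the blocks, and put
$$u=1,\qquad s_1=\sum_kG_k,\qquad s_2=d(J)-s_1,\qquad t_j=1+2^{-k}\quad(j\in B_k).$$
For each $k$ add a filler $f_k$ with demand $U_k$ and profit $1-4^{-k}$. The total demand is finite. Serving exactly $J$ has value $x^0(N)$, so lemma 2 applies.

Part 4 of that lemma, with $\theta=2^{-k}$ and with $\theta=4^{-k}$, gives for every $k$
$$\begin{aligned}\operatorname{sl}(I,S)&\ge2^{-k}\big(d(S)-s(I)-\tau_k\big),\\ \operatorname{sl}(I,S)&\ge4^{-k}\big(s(I)-d(S)-\tau_k\big).\end{aligned}\tag{12}$$
In the other direction, sending the unused supply to $f_k$ shows that
$$\operatorname{sl}(\{1\},S)\le4^{-k}r\quad\text{if }d(S)=s_1-r\text{ with }0\le r\le U_k.\tag{13}$$

Define $\Phi$ on $K$ by (8). It is affine, injective by (B2), and continuous into $\ell^1(N)$ by (10) and dominated convergence. Since $K$ is compact, $\Phi$ is a homeomorphism onto its image.

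*Step 3: every core element lies in $\Phi(K)$.* Let $x^0+y\in C(w)$. By part 3 of lemma 2,
$$y(S)=-y_1\quad\text{whenever }S\subset J\text{ and }d(S)=s_1.\tag{14}$$
Fix a set $S^0$ whose part in each block is exact. Replace its part in $B_k$ by any other exact set. By (14), $y$ has the same sum over all exact subsets of $B_k$. So there are $c_k\in\mathbb R$ and $a^k\in\mathbb R^k$ with
$$y_j=c_kd_j+h_j(a^k)\quad(j\in B_k).$$
Replacing $S^0\cap B_k$ by a set with residual $(r,g)$ therefore changes the total demand by $r$ and the sum of $y$ by $c_kr+g(a^k)$.

Make two such replacements, with residual $\lambda_{k+1,i}$ in $B_k$ and residual $-\lambda_{k+1,i}$ in $B_{k+1}$. The total demand is still $s_1$, so (14) gives
$$(i+1)\omega_{k+1}(c_k-c_{k+1})+\rho_{k+1}(a_i^k-a_i^{k+1})=0\qquad(0\le i\le k).$$
The case $i=0$ shows that all $c_k$ have a common value $c$. The other cases show that the $a^k$ are initial segments of one sequence $a\in\mathbb R^{\mathbb N}$.

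The members of $S^0\cap B_k$ together receive $(2^{-k}+c)G_k$, so $c\ge-2^{-k}$. A single replacement with residual $-\lambda_{k,0}=(-\omega_k,0)$ gives $-c\,\omega_k\ge-4^{-k}\omega_k$, by (3) and (13). Since $k$ is arbitrary, $c=0$. It follows that $y_1=-y(S^0)=0$.

Finally, a single replacement whose residual is the test of $B_k$ gives
$$-4^{-k}\rho_kg_k(a)\ge-4^{-k}\rho_k,$$
again by (3) and (13). Hence $a\in K$ by (9), and $x^0+y=\Phi(a)$.

*Step 4: every $\Phi(a)$ is a core element.* Let $a\in K$ and let $y$ be given by (8). By (10), $y_j\ge-x_j^0$ on $J$. We check (3).

First let $I=P$ and $S=J\setminus D$, so that $y(P\cup S)=-y(D)$. There is nothing to prove if $D$ is empty. Otherwise let $B_k$ be the first block that meets $D$. Then $d(D)\ge U_k$, and (10)–(12) give
$$|y(D)|\le2^{-8k}U_k+\tau_k\le4^{-k}(U_k-\tau_k)\le\operatorname{sl}(P,S).$$

For the coalitions with one supplier, let $S\subset J$ and $\delta=d(S)-s_1$. Note that $d(J\setminus S)-s_2=-\delta$. We must prove
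$$-\operatorname{sl}(\{1\},S)\le y(S)\le\operatorname{sl}(\{2\},J\setminus S).\tag{15}$$

The pair $(\delta,y(S))$ is the absolutely convergent sum of the residuals of the sets $S\cap B_k$, with the forms evaluated at $a$. Using (B1), regroup this sum into three terms for each $k$.

- Term $(k,1)$ is the residual in $B_k$ if its first coordinate has absolute value at least $U_k$. Otherwise it is zero.
- Term $(k,2)$ is the sum of the residual in $B_{k-1}$, if $k>k_0$ and that residual is an outgoing link, and the residual in $B_k$, if it is an incoming link. Absent summands count as zero.
- Term $(k,3)$ is the residual in $B_k$ if it is the test. Otherwise it is zero.

The first coordinate of term $(k,2)$ is a multiple of $\omega_k$ of absolute value at most $k\omega_k$. It vanishes only if the whole term vanishes.

The terms with first index above $k$ consist of the residuals in the later blocks and possibly one outgoing link of $B_k$. In each coordinate their absolute values add up to at most $\tau_k$.

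If all terms vanish, then $y(S)=0$ and (15) holds. Otherwise consider the first nonzero term in lexicographic order.

*Case 1: it is $(k,1)$ or $(k,2)$.* Then $|\delta|\ge U_k-k\omega_k-\tau_k$ or $|\delta|\ge\omega_k-\rho_k-\tau_k$, respectively. In both cases $|\delta|-\tau_k\ge\omega_k/2$. By (12), both slacks in (15) are at least
$$4^{-k}\omega_k/2=2^{-7k-1}U_k.$$
Only the blocks from $B_k$ onwards, and possibly one outgoing link of $B_{k-1}$, contribute to the nonzero terms. So
$$|y(S)|\le\rho_k+2^{-8k}U_k+\tau_k\le2^{1-8k}U_k.$$
Since $k\ge2$, (15) follows.

*Case 2: it is $(k,3)$.* Then
$$|\delta+\rho_k|\le\tau_k,\qquad|y(S)+4^{-k}\rho_kg_k(a)|\le\tau_k.$$
Admissibility gives $-k\le g_k(a)\le1-1/k$. Using (12) and then (11), we obtain
$$\begin{aligned}\operatorname{sl}(\{1\},S)+y(S)&\ge4^{-k}(\rho_k-2\tau_k)-4^{-k}\rho_k(1-1/k)-\tau_k\\&\ge\big(4^{-k}/k-3\cdot2^{-9k}\big)\rho_k\ge0\end{aligned}$$
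and
$$\begin{aligned}\operatorname{sl}(\{2\},J\setminus S)-y(S)&\ge2^{-k}(\rho_k-2\tau_k)-k4^{-k}\rho_k-\tau_k\\&\ge\big(2^{-k-1}-3\cdot2^{-9k}\big)\rho_k\ge0.\end{aligned}$$
This proves (15), and so $\Phi(K)=C(w)$.

*Step 5: the Owen set.* It contains $x^0=\Phi(0)$. If $\Phi(a)\in\operatorname{Owen}(T)$, then by (2) the vector $(h_j(a))_{j\in B_k}$ is a multiple of $(d_j)_{j\in B_k}$ for each $k$. Uniqueness in (B2) gives $a_1=\dots=a_k=0$ for each $k$, so $a=0$. □

Together with proposition 1, the two theorems give a complete classification.

**Corollary 7** *Up to affine homeomorphism, the nonempty cores of transportation games with finitely many suppliers, countably many demanders and bounded profits are*

1. *exactly the nonempty polytopes with rational normals, if supplies and demands are integers, or if they are real and the demands are bounded away from zero;*
2. *exactly the nonempty metrizable compact convex sets, if supplies and demands are real, with or without the requirement that total demand be finite.*

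*Every set in these lists occurs with two suppliers. With one supplier only products of intervals occur.*

**Example 8** Let $K$ be a closed disc. Theorem 6 gives a game with two suppliers whose core is an affine copy of $K$ and whose Owen set is the centre. It also gives one whose Owen set is a point of the boundary circle. By proposition 1, no such core exists with one supplier, or with demands bounded away from zero.

Next let $K$ be the simplex of Poulsen (1961), an infinite-dimensional metrizable compact convex set whose extreme points are dense. In the resulting game every core element is a limit of extreme core elements, although the Owen set has only one member.

## 6 Final remark

The constructions depend on exact coincidences among subset sums. They describe what a core can be, and make no claim about the core for generic demands. In theorem 5 the demands also grow with the description of the polytope. For assignment games, where all supplies and demands equal one, the core coincides with the Owen set. We do not know which polytopes occur when supplies and demands are integers bounded by a fixed constant larger than one and the number of suppliers is unrestricted.
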